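\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\bth}{\bar\theta}

\title{Tally SGD: The Exact Error Floor of\\ Byzantine Tolerant Holdout Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This work determines how accurately a convex model can be trained when a fraction $f<\frac12$ of the workers is Byzantine and each worker contributes $m$ examples. For $G$-Lipschitz, $\beta$-smooth and $\alpha$-strongly convex losses, Azulay et al.\ state an error bound of $O\big(\frac{G^2}{\alpha\sqrt m}+\frac{\beta G^2}{\alpha^2}\frac{\log T}{T}\big)$ for $T$ epochs of their committee method, \textit{HoldOut SGD}. We introduce \textit{Tally SGD}, in which every holdout example casts a ballot on random directions in the span of the proposed gradients. It needs one proposer per epoch and no smoothness, and its error is at most $\frac{G^2}{2\alpha}\big(\bth+O(T^{-1/2})\big)^2$ in every dimension. With a growing committee, $\bth$ tends to an explicit number $\theta(m,f)$, the $\frac1{2(1-f)}$-quantile of a coordinate of a uniform point on the unit sphere in $\R^{m+1}$. For fixed $f$ the error floor thus drops from order $1/\sqrt m$ to order $1/m$. We also show that the constant is the best possible. For every even $m$, every $f<\frac12$ and every dimension, the minimax floor over all protocols is exactly $GD\theta$ for convex losses on a ball of radius $D$, and exactly $G^2\theta^2/(2\alpha)$ for $\ell_2$-regularized losses. For general strongly convex losses it is $G^2\theta^2/(2\alpha)$ up to a factor $\frac{1-\theta}{1+\theta}$, which tends to one as $m$ grows.
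\end{abstract}

\section{Introduction}

In \textit{Federated Learning} \cite{mcmahan}, a server trains a model on data that stays on the devices of its users. The population of devices is typically huge, while each device holds few examples and is contacted rarely. The server therefore sees a little information from each of many sources, and has no means of verifying any one of them.

Some of these sources may be Byzantine. If each honest worker has only $m$ examples, its reports are noisy, and a coalition can hide a systematic bias inside this noise. The result is an \emph{error floor} that no number of workers or epochs removes. Robust aggregation rules limit the bias by comparing gradients with one another \cite{blanchard,yin,zhu}. \textit{HoldOut SGD} of Azulay et al.\ \cite{holdout} instead lets a random committee test the proposed gradients on private data. Its main theorem gives the rate
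\begin{equation}\label{eq:old}
O\left(\frac{G^2}{\alpha\sqrt m}+\frac{\beta G^2}{\alpha^2}\frac{\log T}{T}\right)
\end{equation}
for $f<\frac12$, with order $\log(T/\delta)/(1-2f)^2$ proposers and voters per epoch at confidence $1-\delta$. Floors of order $1/m$ are known for other methods under other assumptions (Section~\ref{sec:existing}). To our knowledge, all of them match the lower bounds at best up to constant factors.

Here we find the floor itself. For $m\ge2$ and $0\le f<\frac12$ define
\begin{equation}\label{eq:theta}
\psi_m(s)=\frac{\int_0^s(1-y^2)^{m/2-1}\,dy}{\int_0^1(1-y^2)^{m/2-1}\,dy}\quad(0\le s\le 1),
\qquad
\theta=\theta(m,f)=\psi_m^{-1}\Big(\frac f{1-f}\Big).
\end{equation}
Our algorithm, \textit{Tally SGD}, keeps the division into proposers and voters, and approaches the floor $G^2\theta^2/(2\alpha)$. As $m\to\infty$ this is
\[
(1+o(1))\,\frac{G^2z_f^2}{2\alpha m},\qquad z_f=\Phi^{-1}\Big(\frac1{2(1-f)}\Big),
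\]
where $\Phi$ is the standard normal distribution function. For $f=\frac13$ it is about $0.23\,G^2/(\alpha m)$. We prove that no protocol has a smaller leading constant, even if it may collect the raw data. For convex and for $\ell_2$-regularized losses, our upper and lower bounds on the floor are equal for every even $m$.

The proof has three ingredients. A sharp inequality for binomial distributions shows that a large committee can estimate the mean of any $\pm1$ ballot to within about $\theta$. Ballots on Gaussian directions then turn these scalar estimates into a gradient estimate with no loss in the constant. Finally, it suffices to draw the directions from the span of past proposals. A Byzantine proposal can only enlarge this span, so proposals need no filtering, and the length of a vote need not grow with the dimension.

{\bf Paper Organization:}
Section~\ref{sec:background} fixes the model and reviews earlier work. Section~\ref{sec:alg} describes \textit{Tally SGD} and its consensus rule. Section~\ref{sec:theory} proves the convergence bounds, and Section~\ref{sec:lower} proves the matching lower bounds. Section~\ref{sec:conclusion} discusses limitations.

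\section{Background}\label{sec:background}

\subsection{Distributed Learning with Random Committees}\label{sec:model}

Examples $X$ come from a distribution $P$, which may be the uniform distribution on a training set. The server minimizes
\[
L(w)=\E_{X\sim P}\,L(X;w)+\frac\rho2\|w\|^2
\qquad\text{over } W=\{w\in\R^d:\|w\|\le D\}.
\]
The regularization weight $\rho\ge0$ is known, and $\rho=0$ gives the objective of \cite{holdout}. We write $w^*$ for a minimizer.

Whenever the server needs workers, it draws them uniformly without replacement from a pool in which at most a fraction $f<\frac12$ is Byzantine. An honest worker that is drawn uses i.i.d.\ examples from $P$, independent of the past and of the other workers. The analysis of \cite{holdout} treats mini-batches in the same way. The condition also holds for fixed i.i.d.\ local datasets, provided that no worker is drawn twice and a dataset stays hidden until its owner is drawn. Byzantine workers may collude and send arbitrary messages. They see everything generated so far, including the data and the replies of the honest members of their own committee.

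\subsection{Existing Byzantine-Resilient Guarantees}\label{sec:existing}

In \textit{HoldOut SGD} \cite{holdout}, each voter ranks the proposals by their loss on $m$ examples (called $m_c$ there), and the server averages the proposals with enough support. We take the architecture from that work, but rely on none of its claims.\footnote{The proof of Proposition~1 in \cite{holdout} selects an honest proposal using the voter's data and then treats the two as independent. Section~\ref{sec:lower} also shows that the constant in a bound of the form \eqref{eq:old} has to depend on $f$.}

Yin et al.\ \cite{yin} study smooth losses. As the number of workers grows, their coordinate-wise median has gradient error of order $f/\sqrt m+S/m$, where $S$ bounds the skewness of the gradient coordinates. This requires $f+0.4748\,S/\sqrt m$ to stay below $\frac12$ by a margin, on which the constant depends. A Lipschitz condition does not bound $S$. Their bound for the trimmed mean avoids $S$ but has a factor $d$. They also prove a lower bound of order $f/\sqrt m$. Under a covariance bound, Zhu et al.\ \cite{zhu} obtain gradient error of order $\sqrt{f/m}$, and Gao et al.\ \cite{gao} give near-optimal convex rates for $m=1$. Allouah et al.\ \cite{allouah} analyze robust aggregation over sampled committees. The floor disappears if the same identified workers keep supplying fresh examples \cite{alistarh}, which amounts to letting $m\to\infty$.

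The closest statistical work is that of Qiao and Valiant \cite{qv}. They learn a discrete distribution from untrusted batches to the optimal order $f/\sqrt m$ for $f<1/900$, by fitting binomial distributions to reported counts. Our consensus rule sharpens this idea, and our lower bound uses their two-point construction. The number $z_f$ is Huber's minimax bias for the center of a univariate Gaussian \cite{huber}. The randomized sign that we use as a ballot comes from the locally private mechanism of Duchi, Jordan and Wainwright \cite{djw}. Feldman, Guzm\'an and Vempala \cite{fgv} reduce Euclidean mean estimation to bounded scalar queries with a constant-factor loss. Robust aggregation along shared random directions appears in \cite{cyber}.

\section{Tally SGD}\label{sec:alg}

\subsection{The Algorithm}

The server maintains the span $S_t$ of the gradients proposed before epoch $t$. Let $\Pi_t$ be the orthogonal projection onto $S_t$. In each epoch the server puts $q$ \emph{questions} to a committee of $N$ voters. A question is a standard Gaussian vector $\xi$ in $S_t$. Each holdout example $X$ answers it with a random \emph{ballot} in $\{-1,+1\}$ of mean $\phi(\xi,\Pi_t\nabla L(X;w_t))$. The voter reports its \emph{tally}, the number of its $m$ ballots that equal $+1$. We use two ballot rules, each with a scale $\Lambda$:
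\begin{align*}
\text{sign ballots:}&\quad \phi(\xi,g)=\frac{\|g\|}{G}\sign(\xi\cdot g), &\Lambda&=G\sqrt{\pi/2};\\
\text{clipped ballots:}&\quad \phi(\xi,g)=\max\Big\{-1,\min\Big\{1,\frac{\xi\cdot g}{\lambda G}\Big\}\Big\}, &\Lambda&=\lambda G.
\end{align*}
Here $G$ bounds the gradient norms and $\lambda$ is set in Section~\ref{sec:notation}. Sign ballots give the exact floor. Clipped ballots lose a logarithmic factor, but for smooth losses they need only $O(\beta/\alpha)$ questions.

\begin{algorithm}[ht]
\caption{Tally SGD: code for parameter server and workers}
$w_1\leftarrow0$, \ $S_1\leftarrow\{0\}$\;
\For{epoch $t\in[T]$}{
 Draw one proposer. It returns $g_t$, its average gradient at $w_t$ on $B\ge1$ examples\;
 Draw independent standard Gaussian questions $\xi_1,\dots,\xi_q$ in $S_t$\;
 Draw $N$ voters. Each returns one tally per question (an invalid reply counts as $0$)\;
 $\hat x_i\leftarrow\mathbb{A}_{Midpoint}(\text{the $N$ tallies for }\xi_i)$ for $i\in[q]$\;
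 $v_t\leftarrow\rho w_t+\frac\Lambda q\sum_{i=1}^q\hat x_i\xi_i$\;
 $w_{t+1}\leftarrow\mathrm{Proj}_W(w_t-\eta_tv_t)$, \ $S_{t+1}\leftarrow S_t+\mathrm{span}(g_t)$\;
}
\Return $\bar w=\frac{2}{T(T+1)}\sum_{t=1}^Tt\,w_t$\;
\end{algorithm}

Projection onto $W$ only rescales a vector, so $w_t,v_t\in S_t$ for all $t$. All our results hold with $B=1$.

\subsection{The Midpoint Consensus}

Suppose that honest ballots have mean $x\in[-1,1]$. An honest tally is then at least $j$ with probability $F_x(j)=\Pr[\Bin(m,\frac{1+x}2)\ge j]$. Let $\hat F(j)$ be the fraction of reported tallies that are at least $j$, and fix a tolerance $0<\tau<\frac12-f$. Call $y\in[-1,1]$ \emph{plausible} if
\begin{equation}\label{eq:plausible}
(1-f)F_y(j)-\tau\le\hat F(j)\le(1-f)F_y(j)+f+\tau\qquad\text{for all }j\in[m].
\end{equation}
Each $F_y(j)$ is continuous and increasing in $y$. The plausible values therefore form a closed interval, whose endpoints can be found by bisection. The rule $\mathbb{A}_{Midpoint}$ returns the midpoint of this interval, or $0$ if it is empty.

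To bound the length of the interval, we need to know how similar two binomial distributions with a given gap can be.

\begin{lemma}\label{lem:binomial}
For $m\ge2$ and $0\le p<p+s\le1$,
\[
\max_{j\in[m]}\big(\Pr[\Bin(m,p+s)\ge j]-\Pr[\Bin(m,p)\ge j]\big)\ge\psi_m(s).
\]
If $m$ is even, the total variation distance between $\Bin(m,\frac{1+s}2)$ and $\Bin(m,\frac{1-s}2)$ equals $\psi_m(s)$.
\end{lemma}

\begin{proof}
The case $s=1$ is clear, so let $s<1$. Put $\pi_j(y)=\binom mjy^j(1-y)^{m-j}$ and $h_j(y)=j\pi_j(y)/y$. The derivative of $\Pr[\Bin(m,y)\ge j]$ is $h_j(y)$, so the $j$-th difference in the statement is $\Gamma_j(p)=\int_p^{p+s}h_j$.

\emph{Step 1: reduction to crossing points.} The ratio $h_j(p+s)/h_j(p)$ is nonincreasing in $p$. Hence $\Gamma_j'$ changes sign at most once, from positive to negative, and on any interval $\Gamma_j$ is smallest at an endpoint. For $0<j<m$ the ratio $\pi_j(p+s)/\pi_j(p)$ decreases strictly from $\infty$ to $0$ on $(0,1-s)$. Let $p_j$ be the point where it equals one. Since $\Gamma_j(p)-\Gamma_{j+1}(p)=\pi_j(p+s)-\pi_j(p)$, we may define
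\[
R_j(s)=\Gamma_j(p_j)=\Gamma_{j+1}(p_j).
\]
Also set $p_0=0$, $p_m=1-s$, and $R_0(s)=R_m(s)=1-(1-s)^m=\Gamma_1(p_0)=\Gamma_m(p_m)$. Every $p$ lies in some $[p_{j-1},p_j]$, and there $\Gamma_j(p)\ge\min\{R_{j-1}(s),R_j(s)\}$. It remains to prove $R_j\ge\psi_m$. The reflection $y\mapsto1-y$ gives $R_j=R_{m-j}$, so assume $j\le m/2$.

The difference $R_j-\psi_m$ tends to zero at both ends of $(0,1)$. It is therefore enough to show that
\begin{equation}\label{eq:ratio}
R_j'(s)\big/(1-s^2)^{m/2-1}\quad\text{is nonincreasing},
\end{equation}
since then $(R_j-\psi_m)'$ changes sign at most once, from positive to negative. For $j=0$ the ratio is $m(1-s)^{m/2}(1+s)^{1-m/2}$, and \eqref{eq:ratio} holds.

\emph{Step 2: a formula for $R_j'$.} Let $a=j/m\in(0,\frac12]$, $V(y)=y(1-y)$ and $A=V(a)$, so that $V(a\pm y)=A\pm(1-2a)y-y^2$. For $\ell>0$ define $u\in(0,1-a)$ and $v\in(0,a)$ by
\begin{equation}\label{eq:level}
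\ell=\int_0^u\frac{y\,dy}{V(a+y)}=\int_0^v\frac{y\,dy}{V(a-y)}.
\end{equation}
Since $(\ln\pi_j)'(y)=m(a-y)/V(y)$, we have $\pi_j(a+u)=\pi_j(a-v)=\pi_j(a)e^{-m\ell}$. As $\ell$ runs over $(0,\infty)$, the gap $s=u+v$ runs over $(0,1)$, and $p_j=a-v$. Write $\zeta=uv/A\in(0,1)$. From $du/d\ell=V(a+u)/u$ and $dv/d\ell=V(a-v)/v$ we get
\[
\frac{ds}{d\ell}=\frac{s(1-\zeta)}\zeta,\qquad
\frac{dR_j}{d\ell}=j\pi_j(a)e^{-m\ell}\Big(\frac{1-a-u}u+\frac{1-a+v}v\Big)=m\pi_j(a)e^{-m\ell}\frac s\zeta.
\]
Thus $R_j'(s)=m\pi_j(a)e^{-m\ell}/(1-\zeta)$, and
\begin{equation}\label{eq:logder}
\frac d{ds}\ln R_j'(s)=\frac1{1-\zeta}\Big(\frac{d\zeta}{ds}-\frac{m\zeta}s\Big).
\end{equation}

\emph{Step 3: $\zeta/s^2$ is nonincreasing.} Since $V(a+y)\ge V(a-y)$, Eq.~\eqref{eq:level} gives $u\ge v$. Substitute $\omega=\frac1y-\frac1{1-a}$ in the first integral of \eqref{eq:level} and $\omega=\frac1y-\frac1a$ in the second. With $U_1=\frac1u-\frac1{1-a}$ and $U_2=\frac1v-\frac1a$, this yields
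\[
\ell=\int_{U_1}^\infty\frac{d\omega}{\omega(A\omega+1)(\omega+\frac1{1-a})}
=\int_{U_2}^\infty\frac{d\omega}{\omega(A\omega+1)(\omega+\frac1a)}.
\]
The first integrand is at least the second, so $U_1\ge U_2$. Consequently
\[
\frac d{d\ell}\ln\frac uv=\frac{V(a+u)}{u^2}-\frac{V(a-v)}{v^2}=A\Big(\frac1u+\frac1v\Big)(U_1-U_2)\ge0.
\]
So $u/v$ is at least one and nondecreasing, which makes $\zeta/s^2=uv/(A(u+v)^2)$ nonincreasing. Its limit as $s\to1$ is one. Hence $d\zeta/ds\le2\zeta/s$ and $\zeta\ge s^2$. By \eqref{eq:logder},
\[
\frac d{ds}\ln R_j'(s)\le-\frac{(m-2)\zeta}{s(1-\zeta)}\le-\frac{(m-2)s}{1-s^2}=\frac d{ds}\ln(1-s^2)^{m/2-1}.
\]
This proves \eqref{eq:ratio}.

\emph{Step 4: equality.} Let $m$ be even and $p=\frac{1-s}2$. The likelihood ratio of the two binomials is at least one exactly at the outcomes $j\ge m/2$, so their distance is $\Gamma_{m/2}(p)$. Up to a factor that does not depend on $s$, this is $\int_{-s}^s(1-y^2)^{m/2-1}(1-y)\,dy$. The odd part integrates to zero, and the distance is one at $s=1$. It therefore equals $\psi_m(s)$.
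\end{proof}

The accuracy of a committee of size $N$ is described by
\begin{equation}\label{eq:bth}
\bth=\psi_m^{-1}\Big(\frac{f+2\tau}{1-f}\Big)+3e^{-N\tau^2/8}.
\end{equation}

\begin{lemma}\label{lem:consensus}
Fix the past and the questions of an epoch. If the honest ballots on a question have mean $x$, then the output $\hat x$ of $\mathbb{A}_{Midpoint}$ satisfies $(\E|\hat x-x|^4)^{1/4}\le\bth$.
\end{lemma}

\begin{proof}
Let $H$ be the number of honest voters. Hoeffding's inequality, which is valid without replacement \cite{hoeffding}, gives $H/N\ge1-f-\tau/2$ except with probability $e^{-N\tau^2/2}$. The empirical distribution function of $H$ i.i.d.\ variables is uniformly within $\epsilon$ of the true one except with probability $2e^{-2H\epsilon^2}$ \cite{massart}. Condition on the committee and take $\epsilon=N\tau/(2H)$. Except with probability $2e^{-N\tau^2/2}$, the number of honest tallies that are at least $j$ is then within $N\tau/2$ of $HF_x(j)$, for every $j$.

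When both events hold, counting honest voters alone gives
\[
\hat F(j)\ge(1-f)F_x(j)-\tau,\qquad 1-\hat F(j)\ge(1-f)(1-F_x(j))-\tau.
\]
So $x$ is plausible. If $y<y'$ are both plausible, then \eqref{eq:plausible} gives $F_{y'}(j)-F_y(j)\le\frac{f+2\tau}{1-f}$ for all $j$. Lemma~\ref{lem:binomial}, with $s=(y'-y)/2$, bounds half the length of the plausible interval by $\psi_m^{-1}(\frac{f+2\tau}{1-f})$. This also bounds $|\hat x-x|$. On the remaining event $|\hat x-x|\le2$, which adds at most $2(3e^{-N\tau^2/2})^{1/4}\le3e^{-N\tau^2/8}$ to the $L^4$ norm.
\end{proof}

\section{Tally SGD: Theoretical Claims}\label{sec:theory}

We now pass from the accuracy of one vote to the accuracy of the trained model. The main upper bound is Theorem~\ref{thm:main}.

\subsection{Assumptions}\label{sec:assumptions}

We assume that $\|\nabla L(X;w)\|\le G$ for all $X$ and all $w\in W$, and that $\rho D\le G$. Write $\nabla L(w)=\E\nabla L(X;w)+\rho w$. We assume that for some $\alpha\ge0$,
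\begin{equation}\label{eq:convex}
L(w')\ge L(w)+\nabla L(w)\cdot(w'-w)+\frac\alpha2\|w'-w\|^2\qquad(w,w'\in W).
\end{equation}
Subgradients may replace gradients. The individual losses need not be convex, and smoothness is used only in Theorem~\ref{thm:short}.

\subsection{Notations}\label{sec:notation}

Let $\E_t$ denote expectation given everything before epoch $t$. Put
\[
\mu_t=\E_X\nabla L(X;w_t),\quad \Delta_t=L(w_t)-L(w^*),\quad r_t=\|w_t-w^*\|,\quad a_t=\|(\Pi_{t+1}-\Pi_t)w^*\|.
\]
The dimension $k_t$ of $S_t$ is at most $t-1$ and at most $k=\min\{d,T\}$. The mean honest ballot on a question $\xi$ is $x(\xi)=\E_X\phi(\xi,\Pi_t\nabla L(X;w_t))$. We write $Z$ for a standard normal variable. Clipped ballots are used only when $\rho=0$ and $\bth\le1$, and then $\lambda=3\sqrt{\ln(e/\bth)}$.

\subsection{Byzantine Gradient Tolerance}

The committee is responsible for the component of the gradient inside $S_t$. We measure its success as follows.

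\begin{definition}
The update $v_t$ is $b$-tolerant if $\|\E_tv_t-\Pi_t\nabla L(w_t)\|\le b$.
\end{definition}

\begin{proposition}\label{prop:tolerance}
The following hold against every adversary.
\begin{enumerate}
\item[(a)] With sign ballots, $v_t$ is $G\bth$-tolerant and $\E_t\|v_t\|^2\le25G^2(1+k/q)$.
\item[(b)] With clipped ballots, $v_t$ is $b$-tolerant for $b=2\lambda G\bth$, and
$\E_t\|v_t\|^2\le2G^2+\frac{2t}q\|\mu_t\|^2+18tb^2$.
\end{enumerate}
\end{proposition}

Part (a) says that the bound on the bias of a whole gradient is the same as the bound for a single number in $[-G,G]$.

\begin{proof}
Let $\Xi$ be the $k_t\times q$ matrix of the questions in an orthonormal basis of $S_t$. Its operator norm satisfies $\Pr[\|\Xi\|>\sqrt{k_t}+\sqrt q+y]\le e^{-y^2/2}$ for $y\ge0$ \cite{ds}. Integrating the tail gives
\begin{equation}\label{eq:opnorm}
(\E_t\|\Xi\|^4)^{1/4}\le\sqrt{k_t}+\sqrt q+8^{1/4}\le3\sqrt{k_t+q}.
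\end{equation}

(a) For nonzero $g\in S_t$, rotational invariance gives $\E_t[\sign(\xi\cdot g)\,\xi]=\sqrt{2/\pi}\,g/\|g\|$. Averaging over $X$, we obtain $\Lambda\,\E_t[x(\xi)\xi]=\Pi_t\mu_t$. Let $e\in S_t$ be a unit vector. Conditioning on the questions and applying Lemma~\ref{lem:consensus},
\[
e\cdot\big(\E_tv_t-\Pi_t\nabla L(w_t)\big)=\frac\Lambda q\sum_{i=1}^q\E_t\big[(\hat x_i-x(\xi_i))\,(e\cdot\xi_i)\big]\le\Lambda\bth\,\E|Z|=G\bth.
\]
Since $|\hat x_i|\le1$, we also have $\|v_t\|\le G+\Lambda\|\Xi\|/\sqrt q$. The second claim follows from \eqref{eq:opnorm} and $1+3\sqrt{\pi/2}<5$.

(b) Write $\Lambda\hat x_i=\xi_i\cdot\mu_t+\varepsilon_i$. For each $X$, the variable $\xi\cdot\nabla L(X;w_t)$ is a centered Gaussian of variance at most $G^2$. By Jensen's inequality,
\[
\E_t|\Lambda x(\xi)-\xi\cdot\mu_t|^4\le G^4\,\E(|Z|-\lambda)_+^4\le3G^4e^{-\lambda^2/2}\le(G\bth)^4.
\]
Together with Lemma~\ref{lem:consensus}, this gives $(\E_t\varepsilon_i^4)^{1/4}\le(\lambda+1)G\bth\le b$. Now
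\[
v_t=\frac1q\sum_i(\xi_i\cdot\mu_t)\xi_i+\frac1q\sum_i\varepsilon_i\xi_i.
\]
The first term has mean $\Pi_t\mu_t$ and second moment $(1+\frac{k_t+1}q)\|\Pi_t\mu_t\|^2\le G^2+\frac tq\|\mu_t\|^2$. For the second term, Cauchy--Schwarz gives $|\E_t[\varepsilon_i(e\cdot\xi_i)]|\le b$ for every unit vector $e$, which proves tolerance. Its second moment is at most
\[
q^{-2}(\E_t\|\Xi\|^4)^{1/2}\Big(\E_t\big(\textstyle\sum_i\varepsilon_i^2\big)^2\Big)^{1/2}\le9(1+k_t/q)b^2\le9tb^2.
\]
Finally, $\E_t\|v_t\|^2$ is at most twice the sum of the two second moments.
\end{proof}

The proposers are responsible for the component outside $S_t$. This component need not be small. However, whenever it matters for the loss, an honest proposal brings the span closer to $w^*$.

\begin{proposition}\label{prop:span}
For every $t$ we have $\sum_{s=t}^Ta_s^2\le r_t^2$. If $v_t$ is $b$-tolerant, then
\begin{equation}\label{eq:step}
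\Delta_t\le\E_t[v_t\cdot(w_t-w^*)]+br_t+2G\,\E_ta_t-\frac\alpha2r_t^2.
\end{equation}
\end{proposition}

\begin{proof}
Let $u_t=w^*-\Pi_tw^*$. The vectors $(\Pi_{s+1}-\Pi_s)w^*$ for $s\ge t$ are projections of $u_t$ onto mutually orthogonal subspaces. Hence $\sum_{s\ge t}a_s^2\le\|u_t\|^2\le r_t^2$, where the last step uses $w_t\in S_t$.

Let $\mathcal H$ be the event that the proposer of epoch $t$ is honest. On $\mathcal H$ we have $\|g_t\|\le G$ and $g_t\in S_{t+1}$, so $|g_t\cdot u_t|=|g_t\cdot\Pi_{t+1}u_t|\le Ga_t$. Given the past, $\mathcal H$ has probability at least $\frac12$, and on $\mathcal H$ the proposal has mean $\mu_t$. Therefore
\[
\tfrac12|\mu_t\cdot u_t|\le\big|\E_t[\mathbf 1_{\mathcal H}\,g_t\cdot u_t]\big|\le G\,\E_ta_t.
\]
Since $w_t\in S_t$, we have $\nabla L(w_t)\cdot(w_t-w^*)=\Pi_t\nabla L(w_t)\cdot(w_t-w^*)-\mu_t\cdot u_t$. Combining this with tolerance and \eqref{eq:convex} proves \eqref{eq:step}.
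\end{proof}

\subsection{Committee Size}\label{sec:size}

Lemma~\ref{lem:consensus} already accounts for committees with a Byzantine majority, so no union bound over the epochs is needed. To choose $N$ we only have to estimate $\psi_m^{-1}$.

\begin{lemma}\label{lem:size}
Let $0\le y<1$ and $z=\Phi^{-1}(\frac{1+y}2)$. Then $\psi_m^{-1}(y)\ge z/\sqrt{m+z^2}$. Moreover $\psi_m^{-1}(y)\le z/\sqrt{m-2}$ for $m\ge3$, and $\psi_2^{-1}(y)=y\le z$.
\end{lemma}

\begin{proof}
The function $\psi_m$ is the distribution function of $|Z|/\sqrt{Z^2+\chi_m^2}$, with $\chi_m^2$ an independent chi-square variable. Since $r\mapsto2\Phi(\sqrt r)-1$ is concave, Jensen's inequality gives $\psi_m(s)\le2\Phi(s\sqrt{m/(1-s^2)})-1$. This is the first claim. For $m\ge3$, the ratio $\psi_m'(s)/e^{-(m-2)s^2/2}$, extended by zero for $s>1$, is nonincreasing on $[0,\infty)$. The sign-change argument after \eqref{eq:ratio} gives $\psi_m(s)\ge2\Phi(s\sqrt{m-2})-1$. The case $m=2$ is immediate.
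\end{proof}

In particular $\sqrt m\,\theta\to z_f$ as $m\to\infty$. The usual Gaussian estimate $z=\Theta\big(y\sqrt{\ln(e/(1-y))}\big)$ shows that, uniformly in $m$ and $f$,
\[
\theta^2=\Theta\Big(\min\Big\{1,\ \frac{f^2}m\ln\frac e{1-2f}\Big\}\Big).
\]
Three choices of parameters are useful.
\begin{enumerate}
\item[(C1)] If $\tau=N^{-1/3}$ and $N\to\infty$, then $\bth\to\theta$.
\item[(C2)] If $f>0$, $\tau=f(1-2f)/4$ and $N\ge8\tau^{-2}\ln(3\sqrt m/f)$, then $\bth=O(\theta)$. Indeed, this $\tau$ changes both $y=\frac f{1-f}$ and $1-y$ by constant factors, and the last term of \eqref{eq:bth} is at most $f/\sqrt m$.
\item[(C3)] If $\tau=(1-2f)/4$ and $N\ge128(1-2f)^{-2}\ln(3\sqrt{\min\{m,T\}})$, then in the same way $\bth^2=O\big(\frac1m\ln\frac e{1-2f}+\frac1T\big)$.
\end{enumerate}
Up to a constant factor, the committee in (C3) is no larger than that of \cite{holdout}. Its size stays bounded as $T\to\infty$.

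\subsection{Convergence Analysis}

The expectations below are unconditional. They include the runs in which some committees are captured by the adversary.

\begin{theorem}\label{thm:main}
Let $f<\frac12$, $m\ge2$ and $B,N,q,T\ge1$. Run \textit{Tally SGD} with sign ballots, and put
\[
\sigma=16\sqrt{\frac{1+\min\{d,T\}/q}T}.
\]
\begin{enumerate}
\item[(a)] Let $\alpha>0$, $\gamma=\sigma/(\bth+\sigma)$ and $\eta_t=4/(\gamma\alpha(t+1))$. Then
\[
\E L(\bar w)-L(w^*)\le\frac{G^2}{2\alpha}\,(\bth+\sigma)^2.
\]
\item[(b)] Let $\alpha=0$. Step along $\tilde v_t=v_t+G\bth w_t/D$ with $\eta_t=D/(9G\sqrt{(1+k/q)T})$, and return $\bar w=\frac1T\sum_tw_t$. Then
\[
\E L(\bar w)-L(w^*)\le GD\,(\bth+\sigma).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(a) We first take any $\gamma\in(0,1)$ and any $b$-tolerant updates. Since $br_t\le\frac{b^2}{2(1-\gamma)\alpha}+\frac{(1-\gamma)\alpha}2r_t^2$, Eq.~\eqref{eq:step} gives
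\begin{equation}\label{eq:split}
\E\Delta_t\le\frac{b^2}{2(1-\gamma)\alpha}+\E\Big[v_t\cdot(w_t-w^*)-\frac{\gamma\alpha}4r_t^2\Big]+\E\Big[2Ga_t-\frac{\gamma\alpha}4r_t^2\Big].
\end{equation}
We sum these inequalities with weights $t$, as in \cite{lsb}. Projection does not increase the distance to $w^*$, so
\begin{equation}\label{eq:sgd}
v_t\cdot(w_t-w^*)\le\frac{r_t^2-r_{t+1}^2}{2\eta_t}+\frac{\eta_t}2\|v_t\|^2.
\end{equation}
Thus $t$ times the first bracket in \eqref{eq:split} is at most
\[
\frac{\gamma\alpha}8\big(t(t-1)r_t^2-t(t+1)r_{t+1}^2\big)+\frac2{\gamma\alpha}\|v_t\|^2,
\]
and the first part telescopes to a nonpositive number. For the second bracket, Proposition~\ref{prop:span} gives $\sum_ttr_t^2\ge\sum_sa_s^2\sum_{t\le s}t\ge\frac12\sum_ss^2a_s^2$. Therefore
\[
\sum_{t=1}^Tt\Big(2Ga_t-\frac{\gamma\alpha}4r_t^2\Big)\le\sum_{t=1}^T\Big(2G\,ta_t-\frac{\gamma\alpha}8(ta_t)^2\Big)\le\frac{8G^2T}{\gamma\alpha}.
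\]
Altogether,
\begin{equation}\label{eq:master}
\sum_{t=1}^Tt\,\E\Delta_t\le\frac{T(T+1)}2\cdot\frac{b^2}{2(1-\gamma)\alpha}+\frac2{\gamma\alpha}\sum_{t=1}^T\big(\E\|v_t\|^2+4G^2\big).
\end{equation}
Insert Proposition~\ref{prop:tolerance}(a), divide by $T(T+1)/2$ and use the convexity of $L$:
\[
\E L(\bar w)-L(w^*)\le\frac{G^2\bth^2}{2(1-\gamma)\alpha}+\frac{116\,G^2(1+k/q)}{\gamma\alpha T}\le\frac{G^2}{2\alpha}\Big(\frac{\bth^2}{1-\gamma}+\frac{\sigma^2}\gamma\Big).
\]
For the stated $\gamma$ the last factor equals $(\bth+\sigma)^2$.

(b) The iterates still lie in $S_t$, so both propositions apply. The bound $r_t\le2D$ would lose a factor of two in the floor. Instead, $\|w^*\|\le D$ gives $r_t^2\le2w_t\cdot(w_t-w^*)+D^2$, and hence
\[
r_t\le\frac{r_t^2+D^2}{2D}\le D+\frac{w_t\cdot(w_t-w^*)}D.
\]
With $b=G\bth$, Eq.~\eqref{eq:step} becomes
\[
\Delta_t\le GD\bth+\E_t[\tilde v_t\cdot(w_t-w^*)]+2G\,\E_ta_t.
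\]
Since $\bth\le4$, we have $\E\|\tilde v_t\|^2\le81G^2(1+k/q)$. Summing \eqref{eq:sgd} for $\tilde v_t$, with $r_1\le D$, bounds the expected sum of the middle terms by $9GD\sqrt{(1+k/q)T}$. Proposition~\ref{prop:span} and Cauchy--Schwarz give $\sum_ta_t\le D\sqrt T$. Dividing by $T$ and using convexity completes the proof.
\end{proof}

For smooth losses, a number of questions proportional to the condition number is enough to come within a logarithmic factor of this floor.

\begin{theorem}\label{thm:short}
Let $\alpha>0$, $\rho=0$ and $\bth\le1$. Suppose that $L$ is $\beta$-smooth on $\R^d$ and that $w^*$ minimizes it over $\R^d$. With clipped ballots, $q=\lceil32\beta/\alpha\rceil$ and $\eta_t=8/(\alpha(t+1))$, \textit{Tally SGD} satisfies
\[
\E L(\bar w)-L(w^*)=O\Big(\frac{G^2\bth^2\ln(e/\bth)}\alpha+\frac{G^2}{\alpha T}\Big).
\]
\end{theorem}

\begin{proof}
Smoothness gives $\|\mu_t\|^2\le2\beta\Delta_t$. Apply \eqref{eq:master} with $\gamma=\frac12$ and Proposition~\ref{prop:tolerance}(b):
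\[
\sum_tt\,\E\Delta_t\le\frac{T(T+1)}2\cdot\frac{73b^2}\alpha+\frac{24G^2T}\alpha+\frac{16\beta}{\alpha q}\sum_tt\,\E\Delta_t.
\]
The last coefficient is at most $\frac12$. Rearranging and using convexity bounds the error by $146b^2/\alpha+96G^2/(\alpha T)$, where $b^2=36G^2\bth^2\ln(e/\bth)$.
\end{proof}

\noindent\textbf{Observations on Theorems~\ref{thm:main} and~\ref{thm:short}}:
(i)~If $q\ge\min\{d,T\}$ then $\sigma\le23/\sqrt T$. For every $\epsilon\in(0,1]$, the error in Theorem~\ref{thm:main}(a) is then at most $(1+\epsilon)\frac{G^2\bth^2}{2\alpha}+O(\frac{G^2}{\epsilon\alpha T})$.
(ii)~In every dimension $\sigma^2\le256(\frac1T+\frac1q)$. With (C2) and $q\ge\theta^{-2}$ the error is $O\big(\frac{G^2}\alpha(\theta^2+\frac1T)\big)$. With the smaller committee (C3) and $q=m$ it is
\[
O\Big(\frac{G^2}{\alpha m}\ln\frac e{1-2f}+\frac{G^2}{\alpha T}\Big).
\]
For fixed $f$ this improves the first term of \eqref{eq:old} by a factor $\sqrt m$, and the second by a factor $\frac\beta\alpha\log T$.
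(iii)~The proofs use Lemma~\ref{lem:consensus} for one question at a time, so each question may go to its own committee. A voter then sends a single integer in $\{0,\dots,m\}$. With $T'=qT$ committees of the size in (C3) and fixed $f$, Theorem~\ref{thm:short} gives error $O\big(\frac{G^2\log m}{\alpha m}+\frac{\beta G^2\log T'}{\alpha^2T'}\big)$. The factor $\log T'$ disappears if $\min\{m,T\}$ is replaced by $m$ in (C3).

\section{The Exact Error Floor}\label{sec:lower}

Consider $n$ workers, each holding $m$ i.i.d.\ examples from $P$. The adversary chooses at most $fn$ workers before the data is drawn, and sees the data of an honest worker once that worker is contacted. A \emph{protocol} is any randomized procedure that interacts with the workers and outputs a point of $W$. It knows the parameters of the problem, may use any number of rounds, and may ask for the raw data.

For a class of problems satisfying Section~\ref{sec:assumptions}, let $\mathcal E_n$ be the infimum over protocols of the worst-case value of $\E L(\hat w)-L(w^*)$, over the class and over adversaries. The floor is the behavior of $\mathcal E_n$ as $n\to\infty$.

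\begin{theorem}\label{thm:exact}
Let $m\ge2$ be even, $0<f<\frac12$ and $\theta=\theta(m,f)$.
\begin{enumerate}
\item[(a)] For convex losses with $\rho=0$, any fixed $d\ge1$ and any $D>0$, \ $\lim_n\mathcal E_n=GD\theta$.
\item[(b)] For convex losses with regularization $\rho=\alpha>0$, any fixed $d\ge1$ and $D=G/\alpha$, \ $\lim_n\mathcal E_n=G^2\theta^2/(2\alpha)$.
\item[(c)] For the class of all $\alpha$-strongly convex problems with $\rho=0$, over all $d$ and $D$,
\[
\max_{0\le x\le\theta}\frac{1-x}{1+x}\cdot\frac{G^2x^2}{2\alpha}\ \le\ \liminf_n\mathcal E_n\ \le\ \limsup_n\mathcal E_n\ \le\ \frac{G^2\theta^2}{2\alpha}.
\]
\end{enumerate}
For odd $m\ge3$ the upper bounds are unchanged, and the lower bounds hold with $\theta(m+1,f)$ in place of $\theta$.
\end{theorem}

\begin{proof}
\emph{Upper bounds.} Fix $f'\in(f,\frac12)$. Run \textit{Tally SGD} with parameter $f'$, $B=1$ and $q=T$, and never draw a worker twice. At most $T(N+1)$ workers are used, so for large $n$ the Byzantine fraction of the remaining pool always stays below $f'$. Theorem~\ref{thm:main} then bounds $\limsup_n\mathcal E_n$. Now let $T\to\infty$, let $N\to\infty$ as in (C1), and let $f'\downarrow f$.

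\emph{Lower bounds.} Fix $0<x<\theta$, and let $P_\pm$ be the distributions on $\{-1,+1\}$ with means $\pm x$. The number of ones is a sufficient statistic, so by Lemma~\ref{lem:binomial} the distance between $P_+^m$ and $P_-^m$ is $\psi=\psi_m(x)$. Put $f_0=\psi/(1+\psi)<f$, and let $Q_\pm=(P_\mp^m-P_\pm^m)_+/\psi$. These are probability distributions, and
\[
(1-f_0)P_+^m+f_0Q_+=(1-f_0)\max\{P_+^m,P_-^m\}=(1-f_0)P_-^m+f_0Q_-.
\]
Under $P_\pm$ the adversary marks each worker independently with probability $f_0$. A marked worker follows the protocol on a fake dataset drawn from $Q_\pm$. If more than $fn$ workers are marked, the adversary corrupts nobody. This has probability $\delta_n\le e^{-2n(f-f_0)^2}$. The distributions of the output in the two cases are therefore within $2\delta_n$ in total variation.

Let $L_\pm$ be the two objectives. Suppose that their excess losses add up to at least $2\Delta$ at every $w\in W$. Integrating against the minimum of the two output distributions shows that $\mathcal E_n\ge(1-2\delta_n)\Delta$. It remains to choose the losses.

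For (a) and (b), fix a unit vector $e$ and take $L(X;w)=-GX\,e\cdot w$. In (a), $L_++L_-=0$ and both minima equal $-GDx$, so $\Delta=GDx$. In (b), $L_++L_-\ge0$ and both minima equal $-G^2x^2/(2\alpha)$, so $\Delta=G^2x^2/(2\alpha)$.

For (c), take $d=1$, $c=\alpha/(1-x)$, $D=G/c$ and
\[
L(X;w)=-GXw+c\max\{Xw,0\}^2.
\]
Each loss is convex and $2c$-smooth on $\R$, and is $G$-Lipschitz on $W$. The second derivative of $L_+$ is $c(1+x)$ for $w>0$ and $c(1-x)=\alpha$ for $w<0$, and $L_-(w)=L_+(-w)$. So both objectives are $\alpha$-strongly convex. Their minimizers $\pm Gx/(c(1+x))$ lie in $W$, and their minima equal $-G^2x^2/(2c(1+x))$. Since $L_++L_-=cw^2\ge0$, we may take $\Delta=\frac{1-x}{1+x}\cdot\frac{G^2x^2}{2\alpha}$.

Let $n\to\infty$ and take the supremum over $x<\theta$. For odd $m$, a protocol for $m$ examples per worker is also a protocol for $m+1$ examples that ignores one of them.
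\end{proof}

\noindent\textbf{Observations on Theorem~\ref{thm:exact}}:
(i)~By Lemma~\ref{lem:size}, both sides of (c) are $(1+o(1))\,G^2z_f^2/(2\alpha m)$ as $m\to\infty$, for either parity of $m$.
(ii)~Values $x\le\min\{\theta,\frac12\}$ show that the two sides of (c) are always within a factor of $12$. The losses used for these values are $4\alpha$-smooth, so assuming smoothness does not lower the order of the floor.
(iii)~For fixed $m$ we have $\theta\to1$ as $f\to\frac12$, and the floor is eventually at least $G^2/(24\alpha)$. Hence no protocol has a floor of $CG^2/(\alpha\sqrt m)$ for all $m$ and all $f<\frac12$ with a universal constant $C$.

\section{Concluding remarks}\label{sec:conclusion}

For Lipschitz convex learning, the lasting cost of Byzantine workers is governed by one number, $\theta(m,f)$. For even $m$ it is the largest bias of a coin whose sign the adversary can hide among batches of $m$ tosses. Neither the dimension nor the lack of smoothness adds to this cost, and a voting committee is enough to reach it.

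Our guarantees concern a new voting rule and its averaged iterate on a Euclidean ball, and do not apply to the ranking rule of \cite{holdout}. The algorithm needs to know $G$ and an upper bound on $f$. Although the votes are short, sign ballots require the voters to receive a basis of $S_t$. Clipped ballots require only the model and the questions. We have not optimized the total number of workers, and unlike \cite{yin,zhu} we do not analyze the reuse of a fixed dataset across epochs. The factor $\frac{1-\theta}{1+\theta}$ in Theorem~\ref{thm:exact}(c), the exact floor for odd $m$, and an empirical evaluation remain open.

\end{document}
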